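\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumerate,amsmath,amsfonts,amssymb,amsthm}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{quest}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Zero forcing sets, random regular graphs\\ and almost strong structural controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Zero forcing sets describe the input sets from which a networked system is controllable for all nonzero weights. We show that this description breaks down if a bounded number of uncontrollable dimensions is tolerated. For every $\varepsilon>0$ and every large $n$, there is a network on $n$ vertices in which strong controllability requires $(1-\varepsilon)n$ inputs, although a fixed set of at most $\varepsilon n$ inputs leaves at most $C(\varepsilon)$ dimensions uncontrollable for all nonzero real weights. The constant $C(\varepsilon)$ does not depend on $n$, and it must grow at least like $1/\varepsilon$. The example comes from a result on random regular graphs of fixed degree $d\geq3$. With probability tending to one, every input set within bounded distance of all the vertices leaves $O(1)$ dimensions uncontrollable, and every input set of linear size leaves $O(\log n)$. For input sets of sublinear size, the worst-case number of uncontrollable dimensions tends to infinity.

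\section{Introduction}

A networked system is a linear system $\dot x=Ax+Bu$ in which a graph prescribes the positions of the nonzero entries of $A$. The vertices on which the controller acts form the \textbf{input set}. When the weights are unknown, one asks for \textbf{strong (structural) controllability}, that is, controllability for every choice of nonzero weights.

This property is governed by a coloring process. Each vertex is black or white. In a \textit{simple} graph, a black vertex $j$ with exactly one white out-neighbor $i$ may \textbf{force} $i$ to become black, and we write $j\to i$. In a \textit{loop} graph the rule is the same, except that $j$ need not be black. The \textbf{derived set} of $S$ is the final set of black vertices when $S$ is the initial one. If it contains every vertex, $S$ is a \textbf{zero forcing set}. The least size of such a set is the \textbf{zero forcing number} $Z(G)$.

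Trefois and Delvenne \cite{TD} characterized strong controllability through zero forcing sets for loop directed graphs, and Monshizadeh, Zhang and Camlibel \cite{MZC} did so for simple directed graphs. In particular, a \textbf{self-damped} system, which has a loop on each vertex, needs exactly as many inputs as the zero forcing number of its simple graph. In a regular graph of large degree with good spectral expansion, this number is close to the number of vertices \cite{KKS}.

These characterizations are exact, so fewer inputs can only be used if less is asked. A natural relaxation is to let a few dimensions of the state space be uncontrollable. One may then hope for a stable version of the results of \cite{TD}: an input set that controls nearly all the dimensions for all weights should be close to a zero forcing set.

In this paper, we show that no such version exists. We call \textbf{defect} the largest number of uncontrollable dimensions, over all nonzero real edge weights and all diagonal entries. Firstly, we consider a random $d$-regular graph on $n$ vertices, with $d\geq 3$ fixed. With probability tending to one, the defect of an input set $S$ is
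\begin{enumerate}[-]
\item at most $C(d,\rho)$ whenever each vertex is within a fixed distance $\rho$ of $S$ (Theorem \ref{bounded});
\item at most $C(d,\varepsilon)\log n$ whenever $|S|\geq\varepsilon n$, for a fixed $\varepsilon>0$ (Theorem \ref{logn});
\item at least $\log_{4d+4}(n/|S|)-C(d)$ whenever $S\neq\emptyset$ (Theorem \ref{lower}).
\end{enumerate}
Secondly, we deduce that there are networks in which a set of at most $\varepsilon n$ inputs has defect at most $C(\varepsilon)$, whereas strong controllability requires $(1-\varepsilon)n$ inputs (Theorem \ref{main}). In such a network, almost all the inputs are spent on the last $C(\varepsilon)$ dimensions. For large $n$, no network achieves this with a defect below $1/\varepsilon-3$ (Theorem \ref{general}).

The paper is organized as follows. Section 2 formulates the problem, and Section 3 collects properties of random regular graphs. Section 4 proves our main tool, an inequality for subspaces placed on the vertices of such a graph. Section 5 contains the upper bounds on the defect and the example, and Section 6 the lower bounds. Section 7 compares our results with earlier work, and Section 8 concludes.

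\section{Almost strong controllability: problem formulation}

In this section, we define the defect and state the questions that we consider.

\medskip

A simple directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$ defines the matrix set
$$\Q(G)=\{A\in\R^{n\times n}:\text{ for } i\neq j,\ a_{ij}\neq0\Leftrightarrow (j,i)\in E\},$$
denoted by $\Q_{sd}(G)$ in \cite{TD}. An undirected edge stands for two opposite directed edges, whose weights may differ. Since the diagonal is free, $\Q(G)$ contains the matrices of every loop graph obtained by putting loops on some vertices of $G$.

Given $S\subseteq V$, let $B$ be the matrix whose columns are the unit vectors $e_s$, $s\in S$. Rescaling these columns changes nothing below. The controllability matrix is
$$\mathcal C(A,S)=[\,B\ \ AB\ \ \cdots\ \ A^{n-1}B\,],$$
and $A$ is \textbf{controllable from $S$} if this matrix has rank $n$. The graph obtained by putting a loop on every vertex of a graph $H$ is denoted by $H_\times$.

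\begin{thm}[{\cite[Theorem 5.5]{TD}}]\label{td}
A system whose underlying graph is a loop directed graph $H$ is strongly controllable from $S$ if and only if $S$ is a zero forcing set of $H$, and $S$ forces all of $H_\times$ without any force $i\to i$ at a vertex that has a loop in $H$.
\end{thm}

\begin{defi}
The \textbf{defect} of $S$ in the simple graph $G$ is
$$\df(G,S)=\max\{n-\rank\mathcal C(A,S):A\in\Q(G)\}.$$
\end{defi}

Adding a multiple of the identity to $A$ does not change the rank of $\mathcal C(A,S)$. Hence the maximum is attained by a self-damped system, and $\df(G,S)=0$ means that the self-damped system on $G$ is strongly controllable from $S$.

\begin{quest}
If $S$ has bounded defect, is there an input set of size comparable to $|S|$ from which the system is strongly controllable?
\end{quest}

\begin{quest}
How large is the defect of an input set in a typical network of bounded degree?
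\end{quest}

We work with the left kernel of the controllability matrix. For $y\in\R^n$, write $y(t)=(A^T)^ty$, so that
\begin{equation}\label{rec}
y_u(t+1)=a_{uu}\,y_u(t)+\sum_{w:\,(u,w)\in E}a_{wu}\,y_w(t).
\end{equation}
By the Cayley--Hamilton theorem, this kernel is
$$U(A,S)=\{y\in\R^n: y_s(t)=0\text{ for all }s\in S\text{ and all }t\geq0\}.$$
It is invariant under $A^T$, and its dimension is $n-\rank\mathcal C(A,S)$. The \textbf{support} of a subspace of $\R^n$ is the set of vertices at which at least one of its vectors is nonzero.

\section{Random regular graphs and zero forcing sets}

In this section, we gather standard properties of random regular graphs and recall why their zero forcing sets are large.

\medskip

Throughout, $d\geq3$ is fixed, $dn$ is even, and $G_{n,d}=(V,E)$ is a uniformly random simple undirected $d$-regular graph on $n$ vertices. A property holds \textbf{a.a.s.} if its probability tends to one as $n\to\infty$. We write $w\sim u$ for adjacent vertices. Sums over $E$ count each undirected edge once.

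In the \textbf{pairing model}, each vertex has $d$ half-edges, and the $dn$ half-edges are paired uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and it is then distributed as $G_{n,d}$ \cite{Bol}. It is therefore enough to prove a.a.s.\ statements in this model.

\begin{lem}\label{sparse}
For every $\beta>0$ there is $\gamma(\beta)\in(0,1/4)$, depending also on $d$, such that a.a.s.\ every set $X$ of at most $\gamma(\beta)n$ vertices of $G_{n,d}$ spans at most $(1+\beta)|X|$ edges.
\end{lem}
\begin{proof}
Let $|X|=x\leq n/4$, and reveal the partners of the half-edges of $X$ one at a time. Each new partner lies in $X$ with conditional probability at most $2x/n$. The expected number of sets of size $x$ that violate the statement is thus at most
$$(en/x)^x\,2^{dx}\,(2x/n)^{(1+\beta)x}=\big(2^{d+1}e\,(2x/n)^\beta\big)^x.$$
If $\gamma(\beta)$ is small enough, this is at most $2^{-x}$ for $x\leq\gamma(\beta)n$. It tends to zero for each fixed $x$, so the sum over $1\leq x\leq\gamma(\beta)n$ tends to zero.
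\end{proof}

Let $\mathcal A$ be the adjacency matrix of $G_{n,d}$, and let $\lambda$ be its norm on the orthogonal complement of the all-ones vector.

\begin{thm}[\cite{Fri}]
For every $\eta>0$, a.a.s.\ $\lambda\leq2\sqrt{d-1}+\eta$.
\end{thm}

In particular, a.a.s.\ $\lambda^2\leq4d-15/4\leq 11d^2/12$, and $G_{n,d}$ is connected.

\begin{lem}\label{mixed}
A.a.s., for every $F\subseteq V$, at least $|F|(n-|F|)/(3n)$ vertices have both a neighbor in $F$ and a neighbor outside $F$.
\end{lem}
\begin{proof}
Let $f=\mathcal A\mathbf 1_F$. The product $f_u(d-f_u)$ is at most $d^2/4$, and it vanishes unless $u$ is one of the vertices being counted. Moreover,
$$\sum_uf_u(d-f_u)=d^2|F|-\|f\|^2\geq(d^2-\lambda^2)\frac{|F|(n-|F|)}n\geq\frac{d^2}{12}\cdot\frac{|F|(n-|F|)}n.$$
The result follows.
\end{proof}

The next lemma is a loop version, with a weaker constant, of a bound of Kalinowski, Kam\v cev and Sudakov \cite[Theorem 1.4]{KKS}.

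\begin{lem}\label{forces}
Let $G=G_{n,d}$. A.a.s., from any initial coloring, at most $4n/\sqrt d$ forces can be performed in $G_\times$, and the same holds in $G$.
\end{lem}
\begin{proof}
A force in $G$ is also a force in $G_\times$. Let $j_1\to i_1,\dots,j_t\to i_t$ be successive forces in $G_\times$. The $j_l$ are distinct, so are the $i_k$, and $j_l$ is not adjacent to $i_k$ for $l<k$. Put $p=\lfloor t/2\rfloor$, $X=\{j_1,\dots,j_p\}$ and $Y=\{i_{p+1},\dots,i_{2p}\}$. Then
$$0=\mathbf 1_X^T\mathcal A\mathbf 1_Y\geq dp^2/n-\lambda p.$$
Hence $t\leq2\lambda n/d+1$, which is at most $4n/\sqrt d$ for large $n$.
\end{proof}

\section{Random regular graphs and families of subspaces}

In this section, we place a subspace of bounded dimension on each vertex of $G_{n,d}$. We show that adjacent subspaces cannot overlap much, unless the family concentrates on a space of small dimension. The subspaces may be chosen after the graph has been drawn.

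\begin{defi}
A family $(Y_u)_{u\in V}$ of subspaces of a finite-dimensional real vector space $L$ is \textbf{$K$-spread} if every subspace $R\subseteq L$ satisfies
$$\sum_{u\in V}\dim(Y_u\cap R)\leq\frac nK\dim R.$$
\end{defi}

\begin{thm}\label{core}
For all $d\geq3$, $D\geq1$ and $\theta>0$, there is $K$ such that $G_{n,d}$ a.a.s.\ has the following property. Every $K$-spread family $(Y_u)_{u\in V}$ of subspaces of dimension at most $D$ satisfies
$$\sum_{\{u,w\}\in E}\dim(Y_u\cap Y_w)\leq\sum_{u\in V}\dim Y_u+\theta n.$$
\end{thm}

There are infinitely many such families, so a union bound does not apply directly. We will project a family to a space of bounded dimension and round it to a labeling of the vertices by a finite alphabet. The first step makes most pairs of subspaces nearly orthogonal. It is a variant of the scaling theorems of \cite{Bar,DH,For}, and it is proved in Appendix A.

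\begin{lem}\label{scale}
If $(Y_u)$ is $K$-spread, there is an inner product on $L$ for which the orthogonal projections $P_u$ onto the $Y_u$ satisfy $\sum_u\|P_ux\|^2\leq(2n/K)\|x\|^2$ for all $x\in L$.
\end{lem}

We now describe the labelings. Let $D,q,h,N$ be positive integers.
\begin{enumerate}[-]
\item A \textbf{label} is an integer matrix with $q$ rows, between $0$ and $D$ columns, and entries in $[-hN,hN]$.
\item A labeling of $V$ is \textbf{balanced} if each label with $k$ columns is carried by at most $2nN^{-qk}$ vertices. Its \textbf{size} is the total number of columns over all the vertices.
\item A label $z'$ is \textbf{$r$-close} to a label $z$ if one can select $r$ columns of $z'$ with the following property. Each of them is within $3D^2$, in the maximum norm, of a linear combination of the columns of $z$ and the unselected columns of $z'$, with coefficients in $[-D,D]$.
\item Given a labeling, $r(u,w)$ is the largest $r\geq0$ such that the labels of $u$ and $w$ are each $r$-close to the other.
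\end{enumerate}

\begin{lem}\label{count}
Let $\theta>0$ and let $D,q,h$ satisfy $(q-2D)\theta/2\geq2D^2+1$. There is $N$ such that a.a.s.\ every balanced labeling of $G_{n,d}$, of any size $\kappa$, satisfies
\begin{equation}\label{lab}
\sum_{\{u,w\}\in E}r(u,w)\leq\kappa+\theta n/2.
\end{equation}
\end{lem}
\begin{proof}
The constants $c_1,c_2,\dots$ depend on $d,D,q,h$, but not on $N$ or $n$.

We first count the labels $z'$ with $k$ columns that are $r$-close to a given label $z$. There are at most $2^D$ ways to select $r$ columns, and $(2hN+1)^{q(k-r)}$ ways to fill the others. The linear combinations involve at most $2Dr$ coefficients. Rounded to multiples of $1/N$, they can be chosen in at most $(2DN+1)^{2Dr}$ ways. These choices determine each entry of the selected columns to within $3D^2+2Dh$. The number of labels $z'$ is therefore at most
$$c_1N^{q(k-r)+2Dr}.$$

Fix a balanced labeling of size $\kappa$. Multiplying by $2nN^{-qk}$ and summing over $k$, we see that at most $c_2nN^{-(q-2D)r}$ vertices carry a label that is $r$-close to $z$. So the symmetric weights $W(u,w)=N^{(q-2D)r(u,w)}$ satisfy
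$$\sum_{w\in V}W(u,w)\leq c_3n\qquad\text{for every }u.$$

Give each pairing of the half-edges the product of the weights of its edges. Every pairing is obtained by repeatedly choosing a partner for the first unpaired half-edge. Hence the total weight of all the pairings is at most $(dc_3n)^{dn/2}$. The number of pairings is $(dn-1)!!\geq(dn/2)!\geq(dn/2e)^{dn/2}$, so the expected weight is at most $c_4^n$. By Markov's inequality, (\ref{lab}) fails for our labeling with probability at most
$$c_4^n\,N^{-(q-2D)(\kappa+\theta n/2)}.$$

There are $(D+1)^n$ ways to choose the number of columns at each vertex. A choice with total $\kappa$ gives at most $(3hN)^{q\kappa}$ labelings, and $\kappa\leq Dn$. The probability that (\ref{lab}) fails for some balanced labeling is thus at most
$$c_5^n\,N^{2D^2n-(q-2D)\theta n/2}\leq(c_5/N)^n.$$
Any $N\geq2c_5$ is suitable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
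We choose the constants in the following order. Take $q$ as in Lemma \ref{count}. Take $h$ so that, with probability at least $1-\theta/(8dD)$, $qD$ independent standard Gaussian variables all lie in $[-h,h]$. Let $N$ be given by Lemma \ref{count}, let $\Lambda$ be the number of labels, and put $\xi=1/(8\Lambda N^{2qD})$.

Consider a random matrix $[M\ M']$ whose two blocks have at most $D$ columns each, and whose $q$ rows are independent centered Gaussian vectors with covariance
$$\begin{pmatrix}I&\Gamma\\ \Gamma^T&I\end{pmatrix}.$$
As $\Gamma\to0$, its density converges pointwise to the density for $\Gamma=0$, so its law converges in total variation. Choose $\tau\in(0,1)$ such that this distance is at most $\xi$ whenever the Frobenius norm $\|\Gamma\|$ is at most $\tau$. Finally, put $K=2D/(\xi\tau^2)$.

Suppose that the graph satisfies the conclusion of Lemma \ref{count}, and let $(Y_u)$ be a $K$-spread family of subspaces of dimension at most $D$. Identify $L$, with the inner product of Lemma \ref{scale}, with a Euclidean space $\R^m$. Let the columns of $O_u$ be an orthonormal basis of $Y_u$. Then
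$$\sum_{u,w}\|O_u^TO_w\|^2\leq Dn\cdot\frac{2n}K,$$
so at most $\xi n^2$ ordered pairs $(u,w)$ have $\|O_u^TO_w\|>\tau$.

Let $H$ be a $q\times m$ matrix of independent standard Gaussian variables, and put $M_u=HO_u$. The matrix $[M_u\ M_w]$ has the law considered above, with $\Gamma=O_u^TO_w$. Call $u$ \textit{good} if the entries of $M_u$ lie in $[-h,h]$. Give each good vertex the label $\lfloor NM_u\rfloor$, rounded entrywise, and give the other vertices the label with no column. By Markov's inequality, with probability at least $3/4$, at most $\theta n/(2dD)$ vertices are not good.

For a label $z$ with $k\geq1$ columns, let $n_z$ be the number of vertices $u$ with $\lfloor NM_u\rfloor=z$. The standard Gaussian density is at most $1$, so the expectation of $n_z$ is at most $nN^{-qk}$. The indicators of two vertices $u,w$ have covariance at most $\xi$ if $\|O_u^TO_w\|\leq\tau$, and at most $1$ otherwise. So the variance of $n_z$ is at most $2\xi n^2$. By Chebyshev's inequality, the labeling fails to be balanced with probability at most $2\xi N^{2qD}\Lambda=1/4$. We fix $H$ such that the labeling is balanced and at most $\theta n/(2dD)$ vertices are not good.

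We claim that $r(u,w)\geq\dim(Y_u\cap Y_w)$ when $u$ and $w$ are good. Let $r\geq1$ be this dimension. Take the coordinate matrix, with respect to $O_w$, of a basis of $Y_u\cap Y_w$. Multiply it on the right by the inverse of an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, we get a basis whose coordinate matrix contains the $r\times r$ identity and has its entries in $[-1,1]$. These basis vectors have norm at most $\sqrt D$, so their coordinates with respect to $O_u$ lie in $[-D,D]$. Hence $r$ columns of $O_w$ are combinations, with coefficients in $[-D,D]$, of the columns of $O_u$ and the other columns of $O_w$. The same relations hold for $NM_w$ and $NM_u$, and rounding creates an error of at most $1+2D^2\leq3D^2$. Exchanging $u$ and $w$ proves the claim.

The edges with an end that is not good contribute at most $\theta n/2$ to the sum of the $\dim(Y_u\cap Y_w)$. By the claim and (\ref{lab}), the other edges contribute at most $\sum_u\dim Y_u+\theta n/2$.
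\end{proof}

\section{Almost strong controllability and input sets}

In this section, we apply Theorem \ref{core} to subspaces built from the trajectories (\ref{rec}). The first lemma shows that, apart from a bounded number of dimensions, $U(A,S)$ lives on few vertices. It treats all the eigenvalues of $A$ at once.

\begin{lem}\label{local}
For all $d\geq3$ and $\varepsilon,\gamma\in(0,1)$, there is $C$ such that $G=G_{n,d}$ a.a.s.\ has the following property. For every $S$ with $|S|\geq\varepsilon n$ and every $A\in\Q(G)$, the space $U(A,S)$ has a subspace of codimension at most $C$ whose support has fewer than $\gamma n$ vertices.
\end{lem}
\begin{proof}
Put $c=\varepsilon/(12d)$, and choose an integer $T\geq 1$ with $\gamma(1+c)^T>T+1$. Let $K$ be given by Theorem \ref{core} for $D=(d+1)(T+1)$ and $\theta=c\gamma/2$. Assume that $G$ satisfies the conclusions of that theorem and of Lemma \ref{mixed}. We prove the statement with $C=DK$.

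Given a subspace $U'\subseteq U(A,S)$, let $v_u^t$ be the linear form $y\mapsto y_u(t)$ on $U'$. In the dual space of $U'$, define
$$X_u^t=\spn\{v_u^0,\dots,v_u^t\},\qquad Y_u^t=X_u^t+\sum_{w\sim u}X_w^t.$$
Notice that $X_s^t=0$ for $s\in S$, and that $\dim Y_u^t\leq D$ for $t\leq T$.

\medskip
\noindent\textit{Step 1: choice of $U'$.} Start with $U'=U(A,S)$. If $(Y_u^T)$ is not $K$-spread, take a subspace $R$ that violates the definition, and replace $U'$ by the common kernel of the forms in $R$. The dual space is replaced by its quotient by $R$. So $\dim U'$ decreases by $\dim R$, while $\sum_u\dim Y_u^T$ decreases by $\sum_u\dim(Y_u^T\cap R)>(n/K)\dim R$. This sum is initially at most $Dn$. The process therefore stops at a subspace $U'$ of codimension at most $DK$. Since $Y_u^t\subseteq Y_u^T$, the family $(Y_u^t)$ is then $K$-spread for every $t\leq T$.

\medskip
\noindent\textit{Step 2: choice of a time.} Let $\kappa(t)=\sum_u\dim X_u^t$, so that $\kappa(0)$ is the size of the support of $U'$. Suppose for a contradiction that $\kappa(0)\geq\gamma n$. Since $\kappa(T)\leq(T+1)n$, the choice of $T$ provides $t<T$ with
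$$\kappa(t+1)\leq(1+c)\kappa(t).$$
Fix this $t$, and write $X_u=X_u^t$, $Y_u=Y_u^t$, $k_u=\dim X_u$ and $\kappa=\kappa(t)\geq\gamma n$. For adjacent $u,w$, put
$$m_{uw}=\dim(X_u\cap X_w),\qquad b_{uw}=k_w-m_{uw}=\dim(X_u+X_w)-\dim X_u.$$
With $\mu=\sum_{\{u,w\}\in E}m_{uw}$, we have $\sum_u\sum_{w\sim u}b_{uw}=d\kappa-2\mu$.

\medskip
\noindent\textit{Step 3: adjacent subspaces overlap too much.} For an edge $\{u,w\}$, both $Y_u$ and $Y_w$ contain $X_u+X_w$. Hence
\begin{equation}\label{e1}
\sum_{\{u,w\}\in E}\dim(Y_u\cap Y_w)\geq d\kappa-\mu.
\end{equation}
Let $w_0$ be any neighbor of $u$. Since $a_{w_0u}\neq0$, relation (\ref{rec}) can be solved for $v_{w_0}^0,\dots,v_{w_0}^t$. It gives
$$Y_u\subseteq X_u^{t+1}+\sum_{w\sim u,\ w\neq w_0}X_w,\qquad\text{so}\qquad\dim Y_u\leq\dim X_u^{t+1}+\sum_{w\sim u,\ w\neq w_0}b_{uw}.$$
Choosing $w_0$ to maximize $b_{uw_0}$ and summing over $u$, we obtain
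\begin{equation}\label{e2}
\sum_u\dim Y_u\leq(1+c)\kappa+d\kappa-2\mu-\sum_u\max_{w\sim u}b_{uw}.
\end{equation}

Let $\omega_u=\max_{w\sim u}k_w-\min_{w\sim u}k_w$. The maximum of $d$ numbers exceeds their mean by at least $1/d$ times their range, hence by at least $1/(2d)$ times their range. For fixed $u$, the range of the $b_{uw}$ is at least $\omega_u-\sum_{w\sim u}m_{uw}$. Consequently,
\begin{equation}\label{e3}
\sum_u\max_{w\sim u}b_{uw}\geq\kappa-\frac{2\mu}d+\frac1{2d}\Big(\sum_u\omega_u-2\mu\Big).
\end{equation}
For $i\geq1$, let $F_i=\{w:k_w\geq i\}$. Then $\omega_u$ is the number of indices $i$ for which $u$ has a neighbor in $F_i$ and a neighbor outside $F_i$. Each $F_i$ is disjoint from $S$, so Lemma \ref{mixed} gives
\begin{equation}\label{e4}
\sum_u\omega_u\geq\sum_{i\geq1}\frac{\varepsilon|F_i|}3=\frac{\varepsilon\kappa}3.
\end{equation}
Combining (\ref{e1})--(\ref{e4}) and using $d\geq3$, we find
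$$\sum_{\{u,w\}\in E}\dim(Y_u\cap Y_w)-\sum_u\dim Y_u\geq\Big(1-\frac3d\Big)\mu+\frac{\varepsilon\kappa}{6d}-c\kappa\geq c\kappa>\theta n.$$
This contradicts Theorem \ref{core}.
\end{proof}

It remains to deal with the vectors of small support. A set $S$ is \textbf{$\rho$-dominating} if every vertex is at distance at most $\rho$ from $S$.

\begin{lem}\label{support}
For all $d\geq3$ and $\rho\geq1$, there is $\gamma\in(0,1)$ such that $G=G_{n,d}$ a.a.s.\ has the following property. If $S$ is $\rho$-dominating and $A\in\Q(G)$, every nonzero $y\in U(A,S)$ has at least $\gamma n$ nonzero entries.
\end{lem}
\begin{proof}
Put $p=d^{2\rho+2}$ and $\beta=1/(3p)$. We apply Lemma \ref{sparse} and take $\gamma=\gamma(\beta)/p$. Suppose that the support $F$ of $y$ has fewer than $\gamma n$ vertices. The set $X$ of vertices within distance $2\rho+1$ of $F$ has at most $p|F|$ elements, so it spans at most $|X|+|F|/3$ edges. Take a breadth-first search forest of $X$ with root set $F$. It has $|X|-|F|$ edges, so at most $4|F|/3$ edges spanned by $X$ lie outside the forest. We call them \textit{extra}.

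There are $d|F|\geq3|F|$ pairs $(x,e)$ formed by a root $x$ and an edge $e$ at $x$. If $e$ is in the forest, the \textit{branch} of the pair is the subtree below $e$, without $x$. Discard the pair if $e$ is extra, or if its branch contains an end of an extra edge. Each end of an extra edge discards one pair, so at most $8|F|/3$ pairs are discarded. Let $(x,e)$ be a remaining pair.

In its branch, the neighbors of any vertex of depth at most $2\rho$ are its parent and $d-1$ children. The branch therefore contains a vertex of depth $\rho+1$, together with all the vertices within distance $\rho$ of it. So it contains some $s\in S$. If $t$ is the distance from $s$ to $F$, the path to $x$ in the forest is the only path of length $t$ from $s$ to $F$. By (\ref{rec}), $y_s(t)$ is the product of $y_x$ and of $t$ nonzero weights. This contradicts $y\in U(A,S)$.
\end{proof}

\begin{thm}\label{bounded}
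For all $d\geq3$ and $\rho\geq1$, there is $C$ such that a.a.s.\ every $\rho$-dominating set $S$ of $G_{n,d}$ satisfies $\df(G_{n,d},S)\leq C$.
\end{thm}
\begin{proof}
A $\rho$-dominating set has at least $n/d^{\rho+1}$ vertices. Apply Lemma \ref{local} with $\varepsilon=d^{-\rho-1}$ and with the constant $\gamma$ of Lemma \ref{support}. By Lemma \ref{support}, the subspace that it provides is zero.
\end{proof}

If nothing is assumed about the position of the inputs, we lose only a logarithmic factor.

\begin{thm}\label{logn}
For all $d\geq3$ and $\varepsilon\in(0,1)$, there is $C$ such that a.a.s.\ every set $S$ of at least $\varepsilon n$ vertices satisfies $\df(G_{n,d},S)\leq C\log n$.
\end{thm}
\begin{proof}
We apply Lemma \ref{sparse} with $\beta=1/8$ and put $\gamma=\gamma(1/8)/(d+1)$. Let $|F|<\gamma n$. Denote by $N_1$ the set of vertices outside $F$ with exactly one neighbor in $F$, and by $N_2$ the set of those with at least two. Then $|N_2|\leq d|F|/2$. Summing the degrees in the subgraph induced by $F\cup N_2$ gives
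$$d|F|-|N_1|+2|N_2|\leq\tfrac94(|F|+|N_2|),$$
so $|N_1|\geq(7d/8-9/4)|F|\geq|F|/3$.

Given $S$ and $A$, let $U'$ be the subspace provided by Lemma \ref{local} for $\varepsilon$ and $\gamma$, and let $C_0$ bound its codimension. Put $T=\lceil\log_{4/3}n\rceil$, and suppose that $\dim U(A,S)>C_0(T+1)$. Since $U(A,S)$ is invariant under $A^T$, it contains a nonzero $y$ such that $y(0),\dots,y(T)$ all lie in $U'$.

For $t\leq T$, let $F_t$ be the union of the supports of $y(0),\dots,y(t)$. Then $|F_t|<\gamma n$. By (\ref{rec}), a vertex outside $F_t$ with exactly one neighbor in $F_t$ belongs to $F_{t+1}$. Hence $|F_{t+1}|\geq\frac43|F_t|$ for $t<T$, and $|F_T|\geq n$. This is a contradiction.
\end{proof}

We can now answer Question 1.

\begin{thm}\label{main}
For every $\varepsilon\in(0,1)$, there are integers $d$ and $C$ with the following property. For every large enough $n$, there are a $d$-regular simple undirected graph $G$ on $n$ vertices and a set $S$ of at most $\varepsilon n$ vertices such that:
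\begin{enumerate}[(i)]
\item every $A\in\Q(G)$ satisfies $\rank\mathcal C(A,S)\geq n-C$;
\item every fixed $A\in\Q(G)$ is controllable, with probability at least $1-\varepsilon$, from $S$ together with $C$ independent uniformly random vertices;
\item whichever vertices of $G$ are given a loop, every input set from which the system is strongly controllable has at least $(1-\varepsilon)n$ vertices;
\item the derived set of $S$ in $G$ has at most $2\varepsilon n$ vertices.
\end{enumerate}
\end{thm}
\begin{proof}
Every $d$-regular graph has a $1$-dominating set of size at most $n(1+\ln(d+1))/(d+1)$ \cite[Theorem 1.2.2]{AS}. Take an even $d$ for which this is at most $\varepsilon n$ and $4/\sqrt d\leq\varepsilon$. For large $n$, some $d$-regular graph $G$ satisfies the conclusions of Lemma \ref{forces}, Lemma \ref{support} and Theorem \ref{bounded}, with $\rho=1$. Let $\gamma$ and $C_0$ be the constants of the last two results, let $S$ be such a dominating set, and put $C=\lceil C_0/(\gamma\varepsilon)\rceil$.

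Assertion (i) follows from Theorem \ref{bounded}, and (iv) from Lemma \ref{forces}. By Theorem \ref{td}, an input set as in (iii) is a zero forcing set of $G_\times$, so (iii) also follows from Lemma \ref{forces}.

For (ii), draw vertices one at a time, and consider the space of the vectors of $U(A,S)$ that vanish at the vertices drawn so far. As long as this space is nonzero, the next vertex lowers its dimension with probability at least $\gamma$, by Lemma \ref{support}. The expected number of draws before it becomes zero is at most $C_0/\gamma$, and $A$ is then controllable from the enlarged input set. Markov's inequality concludes the proof.
\end{proof}

\section{Lower bounds on the defect}

In this section, we show that the constant of Theorem \ref{main} must depend on $\varepsilon$, and that bounded defect in $G_{n,d}$ requires a linear number of inputs.

\medskip

A \textbf{fort} \cite{BFH} of a simple graph is a nonempty vertex set $F$ such that no vertex outside $F$ has exactly one out-neighbor in $F$. The complement of a derived set is either empty or a fort.

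\begin{thm}\label{general}
For every simple directed graph $G$ on $n$ vertices and every $S\subseteq V$,
$$\df(G,S)\geq\left\lfloor\frac{n-|S|}{n-Z(G)+1}\right\rfloor.$$
In particular, if $|S|\leq\varepsilon n$, $Z(G)\geq(1-\varepsilon)n$ and $n$ is large enough in terms of $\varepsilon$, then $\df(G,S)\geq1/\varepsilon-3$.
\end{thm}
\begin{proof}
Let $k$ be the right-hand side. Any set of $n-Z(G)+1$ vertices contains a fort, because its complement is not a zero forcing set. So $V\setminus S$ contains $k$ disjoint forts $F_1,\dots,F_k$. For each vertex $u$ and each $i$, we can choose the entries $a_{wu}$ with $w\in F_i$ so that their sum is zero. If $u\in F_i$, we use the free diagonal entry. If $u\notin F_i$, either none or at least two of these entries are required to be nonzero. The choices involve disjoint sets of entries. They give $A\in\Q(G)$ with $A^T\mathbf 1_{F_i}=0$, so the $k$ independent vectors $\mathbf 1_{F_i}$ lie in $U(A,S)$.
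\end{proof}

Nested forts can be used as well as disjoint ones.

\begin{lem}\label{nested}
Let $G$ be a connected simple undirected graph, and let $\emptyset\neq S\subseteq S_1\subseteq\dots\subseteq S_k$. Suppose that each $V\setminus S_i$ is a fort, and that $S_{i+1}$ contains all the neighbors of $S_i$ for $i<k$. Then some symmetric $A\in\Q(G)$ satisfies $\dim U(A,S)\geq k$.
\end{lem}
\begin{proof}
Put $S_{k+1}=V$, $V_0=S_1$, and $V_i=S_{i+1}\setminus S_i$ for $1\leq i\leq k$. These layers are nonempty because $G$ is connected. Each edge lies inside a layer or joins consecutive layers. Give weight $1$ to the edges inside the layers. A vertex of $V_{i-1}$ with a neighbor in $V_i$ has at least two, and we give its edges to $V_i$ nonzero weights of sum zero.

We choose the diagonal on $V_k,V_{k-1},\dots,V_1$ in this order, and we take it to be zero on $V_0$. Suppose that it is fixed outside $S_{i+1}$. Take a real number $\lambda_i$ that is not an eigenvalue of the principal submatrix indexed by $V\setminus S_{i+1}$. There is a unique vector $y^i$ that equals $0$ on $S_i$, equals $1$ on $V_i$, and satisfies $(Ay^i)_u=\lambda_iy^i_u$ for $u\notin S_{i+1}$. Choose the diagonal on $V_i$ so that this equation also holds for $u\in V_i$. For $u\in S_i$, it holds by the choice of the weights, whatever the remaining diagonal entries.

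The vectors $y^1,\dots,y^k$ are independent, since $V_i$ is the first layer on which $y^i$ is nonzero. They are eigenvectors of $A=A^T$ that vanish on $S$, so they lie in $U(A,S)$.
\end{proof}

\begin{thm}\label{lower}
For every $d\geq3$, there is $C$ such that a.a.s.\ every nonempty $S\subseteq V$ satisfies
$$\df(G_{n,d},S)\geq\log_{4d+4}(n/|S|)-C.$$
\end{thm}
\begin{proof}
We apply Lemma \ref{sparse} with $\beta=1/8$ and put $\gamma=\gamma(1/8)$. If $X\neq\emptyset$ and $5|X|\leq\gamma n$, the derived set of $X$ has at most $4|X|$ vertices. Otherwise, stop the process after $t=3|X|+1$ forces. The $t$ vertices that have forced are black, and so are all their neighbors. The $4|X|+1$ black vertices thus span at least $3t/2>\frac98(4|X|+1)$ edges, which contradicts Lemma \ref{sparse}.

Let $k$ be the largest integer with $2(4d+4)^k|S|\leq\gamma n$. It suffices to show that the defect is at least $k$, and we may assume $k\geq1$. Let $S_1$ be the derived set of $S$, and let $S_{i+1}$ be the derived set of $S_i$ together with its neighbors. By induction, $|S_i|\leq(4d+4)^i|S|<n$ for $i\leq k$. Lemma \ref{nested} concludes the proof.
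\end{proof}

\section{Related results}

In this section, we compare our results with the closest ones that we know, and we indicate where our tools come from.

\medskip

By (\ref{rec}), the vectors of $U(A,S)$ vanish on the derived set of $S$. The rank of $\mathcal C(A,S)$ is therefore at least the size of this set, see \cite{MCT,YSAK}. This bound is the direct quantitative form of the zero forcing criteria of \cite{MZC,TD}. On the networks of Theorem \ref{main}, it guarantees a rank of at most $2\varepsilon n$, whereas the true minimum is at least $n-C$.

Another lower bound on the rank uses the distances to the input vertices. It is compared with the zero forcing bound by Yaz\i c\i o\u glu, Shabbir, Abbas and Koutsoukos \cite{YSAK}. It concerns diffusively coupled networks with positive weights. Theorems \ref{bounded} and \ref{logn} are restricted to random regular graphs, but they cover all signs, non-symmetric weights and arbitrary diagonals. In particular, they apply to weighted Laplacian matrices.

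It follows from \cite{HHMS} and \cite{KKS} that the zero forcing number of a dense random graph exceeds its maximum nullity by a linear amount. That comparison involves one eigenvalue at a time and no fixed input set. The defect counts the uncontrollable modes of all the eigenvalues together, for an input set that is chosen before the weights.

The change of inner product in Lemma \ref{scale} goes back to Barthe \cite{Bar} and Forster \cite{For}. Versions for subspaces and block matrices were used to prove dimension bounds in \cite{DGOS,DH}. That a random projection of nearly orthogonal vectors has a nearly Gaussian empirical distribution is an observation of Diaconis and Freedman \cite{DF}. Counting discretized labelings in the pairing model underlies the work of Backhausz and Szegedy \cite{BS} on the almost eigenvectors of the adjacency matrix of $G_{n,d}$. Here the weights may depend on the graph. The projection to a space of large constant dimension $q$ is what pays for this freedom: in Lemma \ref{count}, each linear relation has probability of order at most $N^{-q}$, while its coefficients cost only a factor of order $N^{2D}$.

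\section{Conclusion}

Zero forcing decides whether the defect of an input set is zero, but it does not tell whether the defect is small. In a random regular graph of large degree, a dominating set containing a small fraction of the vertices controls all but a bounded number of dimensions for all nonzero real weights. A bounded number of random inputs then controls the rest with high probability, for any fixed weights. To control it for all weights at once, almost every vertex must be an input.

We leave the following problems open.
\begin{enumerate}[-]
\item What is the least possible constant in Theorem \ref{main}(i)? Theorem \ref{general} gives a lower bound of order $1/\varepsilon$, and we have not tried to optimize the upper bound. Can it be made polynomial in $1/\varepsilon$?
\item Is the factor $\log n$ in Theorem \ref{logn} needed for some input sets of linear size?
\item Our graphs are random. Is there an explicit family with the properties of Theorem \ref{main}?
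\end{enumerate}

\noindent\textbf{Appendix A}

\begin{proof}[Proof of Lemma \ref{scale}]
Identify $L$ with $\R^m$, where we may assume $m\geq1$. Let the columns of $O_u$ be an orthonormal basis of $Y_u$ for the standard inner product, and put $\sigma=2n/K$. On the symmetric matrices $g$ with $0\prec g\preceq I$, consider
$$f(g)=\sum_u\log\det(O_u^TgO_u)-\sigma\log\det g,$$
where an empty determinant equals $1$.

We first show that $f$ attains its infimum. Take a minimizing sequence with $f(g_l)\leq f(I)=0$, and write
$$g_l=Q_l\,\mathrm{diag}(e^{-x_{l,1}},\dots,e^{-x_{l,m}})\,Q_l^T,\qquad x_{l,1}\geq\dots\geq x_{l,m}\geq0,$$
with $Q_l$ orthogonal. Passing to a subsequence, we may assume that $Q_l\to Q$. Let $R_i$ be the span of the first $i$ columns of $Q$, and let
$$I_u=\{i:\dim(Y_u\cap R_i)>\dim(Y_u\cap R_{i-1})\}.$$
In the coordinates given by $Q$, the space $Y_u$ has a basis whose last nonzero coordinates are at the distinct positions in $I_u$. So the minor of $Q^TO_u$ on the rows $I_u$ is nonzero, and the same minor of $Q_l^TO_u$ is bounded away from zero for large $l$. By the Cauchy--Binet formula,
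$$\log\det(O_u^Tg_lO_u)\geq-\sum_{i\in I_u}x_{l,i}-O(1)\qquad\text{as }l\to\infty.$$
Let $n_i$ be the number of vertices $u$ with $i\in I_u$. Since the family is $K$-spread,
$$n_1+\dots+n_i=\sum_u\dim(Y_u\cap R_i)\leq i\sigma/2.$$
The $x_{l,i}$ are nonnegative and nonincreasing in $i$, so summation by parts gives $\sum_in_ix_{l,i}\leq\frac\sigma2\sum_ix_{l,i}$. Therefore
$$0\geq f(g_l)\geq\frac\sigma2\sum_ix_{l,i}-O(1).$$
The $x_{l,i}$ are thus bounded, and a subsequence of $(g_l)$ converges to a positive definite minimizer $g$.

Equip $L$ with the inner product defined by $g$, and let $x$ be a unit vector for it. For $0\leq s<1$, the matrix $g-s(gx)(gx)^T$ lies in the domain of $f$. By the formula for the determinant of a rank-one perturbation,
$$0\leq f\big(g-s(gx)(gx)^T\big)-f(g)=\sum_u\log\big(1-s\|P_ux\|^2\big)-\sigma\log(1-s).$$
Dividing by $s$ and letting $s\to0$ gives $\sum_u\|P_ux\|^2\leq\sigma$.
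\end{proof}

\end{document}
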